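# Pure Nash Equilibria of Potential Games from Noisy Play: A Sixth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy plays are needed to find a pure $\varepsilon$-Nash equilibrium of a potential game with $n$ players, $A$ actions per player and potential range $\Delta$. For small $\varepsilon$, and up to logarithmic factors, the answer is

$$\frac{nA}{\varepsilon^2}\,\min\Big\{\frac{\Delta}{\varepsilon},\ A^{(n-2)/4},\ A^{(n-1)/6}\Big\}.$$

The first term is the known rate of coordinate ascent. The other two come from new algorithms that use coarse estimates of the potential to shorten the ascent. In particular, two players need only $\tilde O(A/\varepsilon^2)$ plays, as many as a single bandit. With many players, the price of the $\varepsilon^{-2}$ rate grows as the sixth root of the joint action space. The upper bound extends to Markov potential games with online exploration.

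## 1 Introduction

Potential games [17] are a standard model of multi-agent learning. They include congestion games and all games with a common reward. Each of $n\ge2$ players has $A\ge2$ actions and a utility $u_i:[A]^n\to[0,1]$, and a single function $\Phi$ records every unilateral change:

$$u_i(b,x_{-i})-u_i(x)=\Phi(b,x_{-i})-\Phi(x)\qquad\text{for all } i,b,x. \tag{1}$$

We consider the case in which the game is unknown. In one *play*, a central learner chooses a profile $x$ and observes a fresh random vector in $[0,1]^n$ with mean $(u_i(x))_{i\le n}$. It must output a *pure $\varepsilon$-Nash equilibrium*, which is a profile $x$ with

$$u_i(b,x_{-i})\le u_i(x)+\varepsilon\qquad\text{for all } i,b. \tag{2}$$

One approach is to estimate the whole game, which takes $\tilde O(A^n/\varepsilon^2)$ plays. Another is the coordinate ascent of Song, Mei and Bai [18], which repeatedly finds a profitable deviation and applies it. If $\Phi$ has range at most $\Delta$, this takes $\tilde O(nA\Delta/\varepsilon^3)$ plays. The lower bound in [18] is proportional to $\varepsilon^{-2}$. This leaves open when the third power is necessary and how much it costs to avoid it.

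**Contributions.** We answer both questions. Write

$$\kappa=\min\{A^{(n-2)/4},\,A^{(n-1)/6}\}.$$

- We give an algorithm that uses $\tilde O(nA\min\{\Delta/\varepsilon,\kappa\}/\varepsilon^2)$ plays. For two players $\kappa=1$. To our knowledge, this is the first bound for two-player potential games that is both linear in $A$ and quadratic in $1/\varepsilon$.
- We prove a lower bound that matches it in all four parameters, up to logarithmic factors.
- We learn deterministic $\varepsilon$-Nash policies of Markov potential games from $\tilde O(\mathrm{poly}(H,S)\,nA\kappa/\varepsilon^2)$ episodes, where $H$ is the horizon and $S$ is the number of states.

The upper bounds also apply to mixed equilibria, since a pure equilibrium is a special case. For three or more players, our matching lower bound is for pure equilibria only.

**Learning in potential games.** The closest work is [18]. Liu, Yu, Bai and Jin [15] obtain the $\varepsilon^{-2}$ rate in general Markov games, at a cost proportional to $A^n$. Decentralized gradient methods have sample bounds of order $\varepsilon^{-6}$ [13] and $\varepsilon^{-5}$ [8, 9]; see [10] for recent extensions. These methods use less coordination than ours.

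**Local search without noise.** Condition (2) describes an approximate local maximum of $\Phi$. Aldous [3] showed that random sampling followed by ascent finds a local maximum with $O(\sqrt{Vd})$ exact queries on a graph with $V$ vertices and degree $d$. Lower bounds based on hidden paths [3, 1, 19] show that this is optimal on the hypercube. For communication lower bounds in potential games, see [5]. Averaging out the noise in Aldous's method gives $\tilde O(A^{(n+1)/2}/\varepsilon^2)$ plays for fixed $n$. We use both the random start and the hidden path, but the optimal exponent under noise is smaller.

**Other techniques.** Our ascent step uses successive elimination [11]. Trading the number of candidates against their accuracy over several scales is the idea behind Hyperband [14]. Hard instances in which noise delays each link of a chain appear in stochastic optimization [4].

**Notation.** Two profiles are *neighbors* if they differ in the action of exactly one player. A *line* is a set $\{(b,x_{-i}):b\in[A]\}$. By (1), the range of $\Phi$ is at most $n$, so we assume a known bound $\Delta\in[1,n]$. We normalize $\Phi(1,\dots,1)=0$. The letters $c,c_0,C$ denote positive absolute constants, and $\tilde O$ hides polylogarithmic factors in the parameters and the inverse failure probability.

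## 2 Algorithm

The algorithm estimates the potential at several accuracies. Let $x^{(i)}=(x_1,\dots,x_i,1,\dots,1)$. By (1),

$$\Phi(x)=\sum_{i=1}^n\big[u_i(x^{(i)})-u_i(x^{(i-1)})\big]. \tag{3}$$

Fix a failure probability $\delta$ and set $L=C\log(nA/(\varepsilon\delta))$. The routine $\mathrm{Eval}(x,\eta)$ estimates $\Phi(x)$ to accuracy $\eta$. It returns $0$ if $\eta\ge n$. Otherwise it replaces each of the $2n$ utilities in (3) by an average of $\lceil nL/\eta^2\rceil$ fresh rewards.

If $\Delta/\varepsilon\le\kappa$, we run coordinate ascent. Otherwise we run Algorithm 1.

---

**Algorithm 1: Coarse search followed by ascent**

*Routine* $\mathrm{Sample}(M,\eta)$. Draw $\lceil ML\rceil$ independent uniform profiles and evaluate each to accuracy $\eta$. Return the one with the largest estimate.

*Routine* $\mathrm{Step}(x)$.

1. Set $v=\mathrm{Eval}(x,\varepsilon/16)$.
2. For each neighbor $y$, call $\mathrm{Eval}(y,\eta)$ with $\eta=2^j\varepsilon/16$ for $j=\lceil\log_2(16n/\varepsilon)\rceil,\dots,1,0$. Discard $y$ as soon as an estimate is below $v-2\eta$.
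3. If a survivor has final estimate at least $v+\varepsilon/2$, move to the survivor with the largest final estimate. Otherwise halt the algorithm and output $x$.

*Main procedure for $n\le3$, where $\kappa=A^{(n-2)/4}$.*

1. For each power of two $k$ with $1\le k\le n/\varepsilon$, set $z_k=\mathrm{Sample}(A\kappa k^2,k\varepsilon)$.
2. Evaluate each $z_k$ to accuracy $\varepsilon$, and let $x_0$ be the one with the largest estimate.
3. Iterate Step from $x_0$ until it halts.

*Main procedure for $n\ge4$, where $\kappa=A^{(n-1)/6}$.*

1. Set $\eta=\kappa\varepsilon$ and $x_0=\mathrm{Sample}(A\kappa^3,\eta)$.
2. Apply Step $\lfloor24\kappa\rfloor+1$ times from $x_0$. Call the resulting profile $x'$.
3. Run breadth-first search from $x'$, computing $\hat\Phi(y)=\mathrm{Eval}(y,\eta)$ once for each profile encountered. *Accept* $y$ if $\hat\Phi(y)\ge\hat\Phi(x')-2\eta$. Expand only accepted profiles.
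4. Let $z$ be the accepted profile with the largest estimate. Set $x''=z$ if $\hat\Phi(z)\ge\hat\Phi(x')+2\eta$, and $x''=x'$ otherwise.
5. Iterate Step from $x''$ until it halts.

---

Section 2.1 bounds the cost of this method and shows that it cannot be improved. Section 2.2 explains the exponents, and Section 2.3 treats games with states. All proofs are in the appendices.

### 2.1 Main sample complexity results

**Theorem 1 (Upper bound).** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. On every potential game of range at most $\Delta$, with probability at least $1-\delta$, the algorithm outputs a pure $\varepsilon$-Nash equilibrium after at most

$$C\,\frac{nA}{\varepsilon^2}\,\min\Big\{\frac\Delta\varepsilon,\kappa\Big\}\,\log^6\frac{nA}{\varepsilon\delta}$$

plays.

**Theorem 2 (Lower bound).** Let $n,A\ge2$, $1\le\Delta\le n$, $\varepsilon\in(0,1]$ and $\iota=\log(nA/\varepsilon)$. Suppose that $\varepsilon\iota^2\le c_0$. Consider a learner that makes at most $T$ plays and, on every potential game of range at most $\Delta$, outputs a pure $\varepsilon$-Nash equilibrium with probability at least $2/3$. Then

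$$T\ \ge\ \frac{c}{\iota^7}\cdot\frac{nA}{\varepsilon^2}\,\min\Big\{\frac\Delta\varepsilon,\kappa\Big\}.$$

**Relation with coordinate ascent.** Under the hypothesis of Theorem 2, the bound of [18] for games without states is optimal when $\varepsilon\ge\Delta/\kappa$. Below this threshold it can be improved by a factor of $\Delta/(\kappa\varepsilon)$, up to logarithms, and by no more.

**Relation with bandits.** A two-player game in which one player is irrelevant is a bandit problem. Identifying an arm that is better than the rest by $3\varepsilon$ takes $\Omega(A/\varepsilon^2)$ samples at a small constant failure probability [16]. A mixed $\varepsilon$-equilibrium puts weight at least $2/3$ on that arm and so identifies it. For two players, Theorem 1 is therefore optimal for mixed equilibria too.

### 2.2 Effect of the number of players

The exponents can be explained by a short informal calculation. Fix $n$, ignore logarithms, and allow a budget of $AK/\varepsilon^2$ plays. This pays for $K$ accurate ascent steps. It also pays for $AK^3$ evaluations at the coarse accuracy $K\varepsilon$. Coarse evaluations suffice for the search, because an error of $K\varepsilon$ costs only $O(K)$ further ascent steps.

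Random sampling thus brings the ascent into a top set of about $A^n/(AK^3)$ profiles. There are two ways to finish.

- **Continue the ascent with elimination.** Only neighbors in the top set are expensive, and each is examined a bounded number of times. This is affordable if the set has at most $AK$ elements, that is, if $K^4\ge A^{n-2}$.
- **Explore the reachable part of the top set coarsely, then jump to its best point.** Each element has about $A$ neighbors. This is affordable if the set has at most $K^3$ elements, that is, if $K^6\ge A^{n-1}$.

**Example 1 (Few players, many actions).** The table gives the coefficient of $\varepsilon^{-2}$ for fixed $n$ and small $\varepsilon$, up to logarithms.

| Method | $n=2$ | $n=3$ | $n=4$ | $n\ge4$ |
|---|---|---|---|---|
| Estimate the whole game | $A^2$ | $A^3$ | $A^4$ | $A^n$ |
| Aldous's method with averaging | $A^{3/2}$ | $A^2$ | $A^{5/2}$ | $A^{(n+1)/2}$ |
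| Optimal (Theorems 1 and 2) | $A$ | $A^{5/4}$ | $A^{3/2}$ | $A^{(n+5)/6}$ |

**Example 2 (Binary actions).** For $A=2$, the sample complexity is $\tilde\Theta(n\varepsilon^{-2}\min\{\Delta/\varepsilon,2^{n/6}\})$. The exponent of $1/\varepsilon$ drops from three to two near $\varepsilon=\Delta2^{-n/6}$.

### 2.3 Learning in Markov potential games

Consider an episodic Markov game with horizon $H$, $S$ states, a fixed initial state and rewards in $[0,1]$. Let $V_i(\pi)$ be the expected return of player $i$. Following [18], we call it a *Markov potential game* if some function of the Markov product policy $\pi$ changes by the same amount as $V_i(\pi)$ whenever player $i$ alone changes policy. A policy is $\varepsilon$-Nash if no player can gain more than $\varepsilon$ by deviating. The learner can only run episodes from the initial state.

**Theorem 3 (Markov potential games).** For $\varepsilon\in(0,1]$, a deterministic Markov $\varepsilon$-Nash policy can be found with probability at least $1-\delta$ from $\tilde O(H^8S^3\,nA\kappa/\varepsilon^2)$ episodes.

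For two players this is $\tilde O(H^8S^3A/\varepsilon^2)$. The earlier bounds are $\tilde O(H^4S^2A^2/\varepsilon^2)$ [15] and $\tilde O(H^4SA/\varepsilon^3)$ [18]. Ours has the optimal joint dependence on $A$ and $\varepsilon$. Its dependence on $H$ and $S$ is worse, and we have not tried to optimize it.

## 3 Conclusion

We have characterized the sample complexity of pure approximate equilibria in potential games, up to logarithmic factors. Two players are as easy as one. For more players, the $\varepsilon^{-3}$ rate is optimal down to the accuracy $\Delta/\kappa$, and the rate is $\varepsilon^{-2}$ below it. We have not determined whether the exponents in $\kappa$ are optimal for mixed equilibria when $n\ge3$, whether uncoordinated players can attain them, or what the sharp dependence on $H$ and $S$ is.

## Appendix A. Analysis of the algorithm

A call to $\mathrm{Eval}(x,\eta)$ is *good* if its error is at most $\eta$. For $\eta\ge n$ it is always good and uses no plays. For $\eta<n$, Hoeffding's inequality shows that it is good with probability at least $1-2e^{-L}$, and it uses at most $2n(nL/\eta^2+1)\le4n^3L/\eta^2$ plays. We assign each call the *charge* $\eta^{-2}$. The number of plays is then at most $4n^3L$ times the total charge.

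For a call to $\mathrm{Sample}(M,\eta)$, put $r=A^n/M$. The call is *good* if $r\ge A^n$, or if it draws one of the $\lfloor r\rfloor+1$ profiles of highest potential, with ties broken in a fixed way. This has probability at least $1-e^{-L}$. If the call and its evaluations are good, its output $z$ satisfies

$$\big|\{y:\Phi(y)>\Phi(z)+2\eta\}\big|\le A^n/M. \tag{4}$$

Lemmas 1–3 assume that all calls are good.

### A.1 The ascent step

**Lemma 1.** The routine $\mathrm{Step}(x)$ has the following properties.

1. If it halts, then $x$ satisfies (2).
2. If it moves to $x^+$, then $\Phi(x^+)\ge\Phi(x)+\varepsilon/4$, and $\Phi(x^+)\ge\Phi(y)-\varepsilon/8$ for every neighbor $y$ of $x$.
3. The charge for a neighbor $y$ is $O(\max\{\varepsilon,\Phi(x)-\Phi(y)\}^{-2})$.
4. Along a sequence of moves $x_0,x_1,\dots$, every profile is a neighbor of at most $2n$ of the $x_t$.

*Proof.* Let $\Gamma=\Phi(x)-\Phi(y)$. At accuracy $\eta\ge\varepsilon/16$, the estimate for $y$ is within $2\eta$ of $v-\Gamma$. Hence $y$ survives if $\Gamma\le0$, and is discarded if $\Gamma>4\eta$. Items 1 and 2 follow, because $v$ and all final estimates have error at most $\varepsilon/16$.

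Let $\eta$ be the last accuracy used for $y$. Either it is also the first, so that $\eta\ge n\ge\Gamma$, or $y$ survived at accuracy $2\eta$, so that $\Gamma\le8\eta$. Thus $\eta\ge\max\{\varepsilon/16,\Gamma/8\}$. The charges form a geometric series, which proves item 3.

If $s\ge t+2$, then $\Phi(x_s)\ge\Phi(x_{t+1})+\varepsilon/4$. By item 2, $x_s$ is not a neighbor of $x_t$. Each line therefore contains at most two points of the sequence. A profile lies on $n$ lines, which proves item 4. ∎

In particular, each Step has charge $O(nA/\varepsilon^2)$.

### A.2 The two main procedures

**Lemma 2.** For $n\le3$, Algorithm 1 halts with total charge $O(L^2A\kappa/\varepsilon^2)$.

*Proof.* There are $O(L)$ calls to Sample, each of charge $O(LA\kappa/\varepsilon^2)$. Choosing $x_0$ has charge $O(L/\varepsilon^2)$, and gives $\Phi(x_0)\ge\Phi(z_k)-2\varepsilon$ for every $k$. Define

$$U_k=\{y:\Phi(y)>\Phi(x_0)+4k\varepsilon\}.$$

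Since $A^n=A^2\kappa^4$, inequality (4) gives

$$|U_k|\le A\kappa^3/k^2. \tag{5}$$

This holds for every power of two $k\ge1$, because $U_k$ is empty when $k>n/\varepsilon$.

Let $x_0,x_1,\dots$ be the ascent, which is finite by Lemma 1. Let $k_0$ be the power of two in $[\kappa,2\kappa)$. The steps with $t<32k_0$ have total charge $O(nA\kappa/\varepsilon^2)$.

For a power of two $k\ge k_0$, consider the steps with $32k\le t<64k$. They satisfy $\Phi(x_t)\ge\Phi(x_0)+8k\varepsilon$. We split their charge in two.

- A neighbor outside $U_k$ lies at least $4k\varepsilon$ below $x_t$. By item 3 of Lemma 1, these neighbors have total charge $O(k\cdot nA/(k\varepsilon)^2)$.
- A profile in $U_k$ occurs at most $2n$ times as a neighbor and at most once as the current point. Every current point lies in $U_k$. By (5), these occurrences have total charge $O(nA\kappa^3/(k\varepsilon)^2)$.

Summing over $k=k_0,2k_0,\dots$ gives $O(nA\kappa/\varepsilon^2)$. ∎

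**Lemma 3.** For $n\ge4$, Algorithm 1 halts with total charge $O((n+L)A\kappa/\varepsilon^2)$.

*Proof.* Lines 1 and 2 have charge $O(LA\kappa^3/\eta^2+nA\kappa/\varepsilon^2)$, which is within the claim. Suppose the algorithm has not halted by the end of line 2.

Since $A^n=A\kappa^6$, inequality (4) shows that at most $\kappa^3$ profiles have potential above $\Phi(x_0)+2\eta$. Line 2 gives $\Phi(x')>\Phi(x_0)+6\eta$. Every accepted $y$ therefore satisfies

$$\Phi(y)\ge\Phi(x')-4\eta>\Phi(x_0)+2\eta .$$

So at most $\kappa^3$ profiles are accepted, and line 3 has charge $O(nA\kappa^3/\eta^2)=O(nA\kappa/\varepsilon^2)$.

The profile $x''$ is accepted, and

$$\Phi(x'')\ge\Phi(x'),\qquad \Phi(y)\le\Phi(x'')+4\eta\quad\text{for every accepted }y. \tag{6}$$

To see this, suppose first that $\hat\Phi(z)\ge\hat\Phi(x')+2\eta$. Then $\Phi(z)\ge\Phi(x')$ and $\Phi(y)\le\Phi(z)+2\eta$. In the other case, $x''=x'$ and $\Phi(y)\le\hat\Phi(x')+3\eta\le\Phi(x')+4\eta$.

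Any neighbor $y$ of an accepted profile with $\Phi(y)\ge\Phi(x')$ is itself accepted. By induction, the final ascent visits only accepted profiles. By (6), it makes at most $4\eta/(\varepsilon/4)=16\kappa$ moves, so its charge is $O(nA\kappa/\varepsilon^2)$. ∎

**Proof of Theorem 1.** Suppose first that $\Delta/\varepsilon\le\kappa$. At the current profile $x$, coordinate ascent estimates every $u_i(b,x_{-i})$ directly to accuracy $\varepsilon/16$, using $O(nAL/\varepsilon^2)$ plays. It applies a deviation whose estimated gain is at least $\varepsilon/2$, and halts if there is none. When the estimates are accurate, each move raises $\Phi$ by at least $\varepsilon/4$ and the output satisfies (2). There are at most $4\Delta/\varepsilon+1$ iterations, so Hoeffding's inequality and a union bound give the claim.

Now suppose that $\kappa<\Delta/\varepsilon$. Then $2^{(n-2)/6}\le\kappa\le n/\varepsilon$, so $n=O(L)$. As long as all calls are good, Algorithm 1 makes at most $Q=L(nA/\varepsilon)^{O(1)}$ calls. Given the past, each call is bad with probability at most $2e^{-L}$. A bad call thus occurs with probability at most $2Qe^{-L}\le\delta$. If none occurs, the output is correct by Lemma 1, and Lemmas 2 and 3 bound the number of plays by

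$$4n^3L\cdot O(L^2A\kappa/\varepsilon^2)=O(L^6A\kappa/\varepsilon^2).\qquad∎$$

## Appendix B. Proof of the lower bound

We first construct common-reward games that give the bound up to powers of $n$. We then recover the factors $n$ and $\Delta$.

### B.1 Plateaus and corridors

Let $R=2n+1$. Fix an integer $K$ and a number $\beta>0$ such that

$$1\le K\le\kappa,\qquad 4KR\beta\le1. \tag{7}$$

**Digits.** We write a profile as a pair $x=(w,\lambda)$ of digit strings. Let $U=\max\{A,K^2\}$, let $j\ge1$ be the largest integer with $A^j\le U$, and put $B=\lceil U/A^j\rceil\le A$.

- The actions of players $1,\dots,j$ are digits of $w$.
- Player $j+1$ controls one digit of $w$, with $B$ values, and one digit of $\lambda$, with $\lfloor A/B\rfloor$ values. Any surplus actions duplicate others.
- The actions of the remaining players are digits of $\lambda$.

Order $w$ starting from player 1, and $\lambda$ starting from player $n$. Both first digits have $A$ values. Indeed, for $n=2$ we have $K=j=B=1$, and for $n\ge3$ we have $j\le n-2$.

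Let $W$ and $\Lambda$ be the two sets of strings, and let $X=W\times\Lambda$. Then $U\le|W|\le2U$ and $|X|\ge\max\{4,A^n/2\}$. Since $K^4\le A^{n-2}$ and $K^6\le A^{n-1}$,

$$|W|\ge K^2,\qquad |\Lambda|\ge\frac{A^n}{4U}\ge\frac{AK^4}{4}. \tag{8}$$

Any single digit can be changed by a unilateral deviation.

**Heights.** Fix $\lambda_1\in\Lambda$. Draw independent uniform *secrets* $\sigma_k=(w_k,\lambda_{k+1})\in X$ for $k=1,\dots,K$. Let $\ell\le n$ be the length of $\lambda$, and let $\mathrm{lcp}$ denote the length of the longest common prefix. For $0\le i\le\ell$, let $c_{k,i}$ be the profile whose first string is $w_k$, and whose second string takes its first $i$ digits from $\lambda_{k+1}$ and the rest from $\lambda_k$. Assign heights as follows.

- *Base:* every $(w,\lambda)$ receives the height $\mathrm{lcp}(\lambda,\lambda_1)$.
- *Plateau $k$:* every $(w,\lambda_k)$ receives the height $kR+\mathrm{lcp}(w,w_k)$.
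- *Corridor $k$:* for $1\le i\le\ell$, the profile $c_{k,i}$ receives the height $kR+n+i$.

Let $f(x)$ be the largest height that $x$ receives, so that $0\le f\le2KR$. All players get the same Bernoulli reward, with mean $g=1/4+\beta f\in[1/4,3/4]$. Put $x^*=\sigma_K=c_{K,\ell}$.

**Lemma 4.** Every $x\ne x^*$ has a neighbor $y$ with $g(y)\ge g(x)+\beta$.

*Proof.* Consider the rule that attains $f(x)$. If it is the base rule, then $\lambda\ne\lambda_1$, and we correct the first digit at which they differ. If it is plateau $k$ and $w\ne w_k$, we do the same for $w$.

Otherwise $x=c_{k,i}$ and $f(x)\le kR+n+i$ for some $0\le i\le\ell$. If $i<\ell$, then $c_{k,i+1}$ is strictly higher and differs from $x$ in at most one digit, so it is the required neighbor. If $i=\ell$ and $k<K$, then $x$ lies on plateau $k+1$, which contradicts the bound on $f(x)$. The remaining case is $x=x^*$. ∎

### B.2 Each plateau delays the learner

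**Lemma 5.** Let $N=\lfloor10^{-5}A/(\beta^2R^3)\rfloor$ and $1\le T\le KN/2$. For every learner with plays $x_1,x_2,\dots$, and every fixed set $\mathcal T\subseteq[T]$,

$$\Pr(x_t=x^*\text{ for some }t\in\mathcal T)\le\frac18+\frac{2|\mathcal T|}{|X|}.$$

*Proof.* We may assume that the learner is deterministic and never stops. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le6(p-q)^2$ for $q\in[1/4,3/4]$. To *answer from* a function $F$ means to return Bernoulli rewards with mean $1/4+\beta F$.

*An auxiliary experiment.* Let $f_k$ be the height function built from the base and the first $k$ plateaus and corridors. Put

$$f_k^\circ(w,\lambda)=\max\{f_{k-1}(w,\lambda),\ kR\,\mathbf 1[\lambda=\lambda_k]\}.$$

The function $f_k$ depends only on $\sigma_1,\dots,\sigma_k$, and $f_k^\circ$ depends only on $\sigma_1,\dots,\sigma_{k-1}$.

The auxiliary experiment has $K$ phases. Phase $k$ answers from $f_k$. Let $Z_t$ be the likelihood ratio of the first $t$ answers in this phase under $f_k$ relative to $f_k^\circ$. The phase ends after $N$ plays, or as soon as $Z_t>2$. After phase $K$, the experiment answers from $f$.

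Condition on $\sigma_1,\dots,\sigma_{k-1}$ and on the answers before phase $k$. The remaining secrets $\sigma_{\ge k}$ are still independent and uniform. Let $P$ be the joint law of $\sigma_{\ge k}$ and $N$ further answers from $f_k$. Define $P^\circ$ in the same way with $f_k^\circ$. Under $P^\circ$, the plays are independent of $\sigma_{\ge k}$.

Let $y_t$ be the $t$-th of these plays, and let $E_t$ be the event that it belongs to the phase. On $E_t$ we have $Z_{t-1}\le2$. So for every nonnegative function $\psi$,

$$\mathbb E_P\big[\mathbf 1_{E_t}\psi(y_t,\sigma_{\ge k})\big]=\mathbb E_{P^\circ}\big[Z_{t-1}\mathbf 1_{E_t}\psi(y_t,\sigma_{\ge k})\big]\le2\max_{x\in X}\mathbb E\,\psi(x,\sigma_{\ge k}). \tag{9}$$

*Most phases have full length.* Fix $x=(w,\lambda)$. It lies in corridor $k$ only if $w=w_k$ and the first digits of $\lambda$ and $\lambda_{k+1}$ agree. This has probability $1/(|W|A)$. Outside that corridor, $|f_k(x)-f_k^\circ(x)|\le\mathrm{lcp}(w,w_k)$, which is at most $n$ and is nonzero with probability $1/A$. By (8),

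$$\mathbb E\big(f_k(x)-f_k^\circ(x)\big)^2\le\frac{n^2}{A}+\frac{(2KR)^2}{|W|A}\le\frac{5R^2}{A}.$$

Since $R\ge5$, the chain rule gives $\mathrm{KL}(P^\circ\|P)\le30N\beta^2R^2/A\le6\cdot10^{-5}$.

Let $D$ be the event that $Z_t>2$ for some $t\le N$. Changing measure at the first such time gives $P(D)\ge2P^\circ(D)$. Hence

$$P(D)\le2\big(P(D)-P^\circ(D)\big)\le2\sqrt{3\cdot10^{-5}}<0.011 .$$

By Markov's inequality, the probability that at least $K/2$ phases end early is at most $0.022$. Outside this event, the first $T$ plays all belong to phases.

*The auxiliary experiment is close to the real one.* If $f(x)\ne f_k(x)$, then $x$ lies on a later plateau or in a later corridor. The second string of each later plateau, and of each later corridor point, is uniform on $\Lambda$. For fixed $x$ this gives

$$\Pr\big(f(x)\ne f_k(x)\big)\le K(n+1)/|\Lambda|\le KR/|\Lambda|.$$

Compare the joint laws of the secrets and the first $T$ answers in the two experiments. The current phase is determined by the secrets and the earlier answers, and plays after phase $K$ contribute no divergence. By the chain rule, (9) and (8),

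$$\mathrm{KL}(\text{auxiliary}\,\|\,\text{real})\le KN\cdot2\cdot6\beta^2(2KR)^2\cdot\frac{KR}{|\Lambda|}\le\frac{192N\beta^2R^3}{A}\le192\cdot10^{-5}.$$

The total variation distance is therefore less than $0.032$.

*Conclusion.* Fix a time $t$ in the auxiliary experiment. Everything before phase $K$ is independent of $x^*=\sigma_K$. Given that play $t$ comes before phase $K$, it thus equals $x^*$ with probability $1/|X|$. Given that it does not, (9) bounds by $2/|X|$ the probability that it belongs to phase $K$ and equals $x^*$. So play $t$ belongs to a phase and equals $x^*$ with probability at most $2/|X|$.

The probability in the lemma is at most $0.022+0.032+2|\mathcal T|/|X|$. ∎

### B.3 Recovering the factors $n$ and $\Delta$

For pure equilibria, a group of players can simulate one player with many actions. The next lemma is the local-lemma bound on the domatic number [12], specialized to our graph.

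**Lemma 6.** For $r\ge2$, there are an integer $A'$ with $\max\{2,\,c\,rA/\log(rA)\}\le A'\le rA$ and a coloring of $[A]^r$ with $A'$ colors that has the following property. For every profile, each color occurs at that profile or at one of its neighbors.

*Proof.* Let $d=r(A-1)\ge2$ and $q=\lfloor(d+1)/(4\ln(d+1))\rfloor$. If $q\le A$, color by the first coordinate and take $A'=A$.

Otherwise take $A'=q$ and color independently and uniformly. A closed neighborhood misses some color with probability at most $qe^{-(d+1)/q}\le(d+1)^{-3}$. Each such event is mutually independent of all but at most $d^2$ of the others. Since $e(d^2+1)(d+1)^{-3}\le1$, the symmetric Lovász local lemma gives a coloring that avoids them all. ∎

**Proof of Theorem 2.** Set $\beta=3\varepsilon$ and $m=\lceil6\log_2(nA/\varepsilon)\rceil+7=O(\iota)$. We will use the construction of Section B.1 with at most $4m$ players, so that $R=O(\iota)$. If $c_0$ is small enough, then $4R\beta\le1$, $m\beta\le1/4$ and $N\ge8$.

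*Case 1: $n\le4m$.* Take $K=\lfloor\min\{\kappa,1/(4R\beta)\}\rfloor$, which satisfies (7). The game has potential range at most $1/2$. By Lemma 4, a successful learner must output $x^*$.

Suppose the learner makes fewer than $\lfloor KN/2\rfloor$ plays. Pad its run so that its output is play number $\lfloor KN/2\rfloor$. By Lemma 5, it succeeds with probability at most $1/8+1/2<2/3$, a contradiction. Hence $T\ge cKA/(n^3\varepsilon^2)$. Since $\Delta\le n$, we have $K\ge c\min\{\Delta/\varepsilon,\kappa\}/n^2$. The theorem follows from $n=O(\iota)$.

*Case 2: $n>4m$.* Put $r=\lfloor n/(2m)\rfloor$ and $J=\min\{\lfloor\Delta\rfloor,r\}$. Then $r\ge2$ and $J\ge\Delta/(4m)$.

Form $m$ groups of $r$ players. Through the coloring of Lemma 6, each group acts as one virtual player with $A'\ge cnA/\iota^2$ actions. Every virtual deviation can be made by one real player. Write $x$ for the virtual profile.

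Draw $J$ independent games $g_1,\dots,g_J$ from Section B.1, with $m$ players, $A'$ actions and $K=\lfloor1/(4R\beta)\rfloor$. Condition (7) holds because $m\ge4$ and $2^{(m-1)/6}\ge1/\varepsilon$. Let $x_j^*$ be the final point of game $j$. Put $T_0=KN/2$, so that

$$cA'/(m^4\varepsilon^3)\le T_0\le nA/\varepsilon^3 .$$

Another $Jm$ players each control one bit of the *registers* $y_1,\dots,y_J\in\{0,1\}^m$. Any remaining players have no effect on the game. Draw independent uniform *keys* $s_1,\dots,s_J\in\{0,1\}^m$. If $y\ne s$, let $j=j(y)$ be the first index with $y_j\ne s_j$, and set

$$G(x,y)=g_j(x)+\beta\,\mathbf 1[x=x_j^*]\cdot\#\{\text{bits on which }y_j\text{ and }s_j\text{ agree}\}. \tag{10}$$

Set $G(x,s)=1$. Then $G\in[1/4,1]$.

A play draws one Bernoulli variable $\xi$ with mean $G(x,y)$. The players of register $j$ receive $(\xi+\mathbf 1[y_j=s_j])/2$, and all others receive $\xi/2$. This game has the potential

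$$\tfrac12\Big(G+\sum_{j=1}^J\mathbf 1[y_j=s_j]\Big),$$

whose range is at most $(J+1)/2\le\Delta$.

Every pure $\varepsilon$-equilibrium has $y=s$. Indeed, suppose that $y\ne s$ and let $j=j(y)$. If $x\ne x_j^*$, Lemma 4 gives a deviation that gains at least $\beta/2>\varepsilon$. If $x=x_j^*$, correcting a bit of $y_j$ gains $\beta/2$, or at least $1/8$ if it completes the key.

Suppose now that $T\le JT_0/10$. Let $T_j$ count the plays with $j(y)=j$. Choose $j$ with $\mathbb E\,T_j\le T/J$. Then $\Pr(T_j>T_0)\le1/10$.

Define a modified game in which register $j$ is always treated as different from its key, and in which the second term of (10) is removed for index $j$. This game does not depend on $s_j$. Its reward law agrees with that of the original game except on two kinds of profiles:

- (a) those with $y_j=s_j$;
- (b) those with $j(y)=j$ and $x=x_j^*$.

Couple the two runs up to and including the choice of the first such profile, counting the output as a final profile. The modified run contains a profile of kind (a) with probability at most $(T+1)2^{-m}\le1/20$. A successful original run always contains one. Thus, with probability at least $2/3-1/20-1/10>1/2$, the first such profile is a play of kind (b), and it is among the first $T_0$ plays with $j(y)=j$.

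A learner for the single game $g_j$ can simulate the modified run. It draws all other games and keys itself, and plays $x$ in $g_j$ whenever registers $1,\dots,j-1$ match their keys. This learner plays $x_j^*$ within $T_0$ plays with probability greater than $1/2$. However, $|X|\ge2^{m-1}$, so Lemma 5 bounds this probability by $1/8+4T_0/2^m<1/4$. The contradiction shows that

$$T>\frac{JT_0}{10}\ge\frac{c\,nA\Delta}{\iota^7\varepsilon^3}.\qquad∎$$

## Appendix C. Application to Markov potential games

We reduce the Markov game to one-step games by backward induction [6], using a policy cover and exploration bonuses [2]. Daskalakis, Golowich and Zhang [7] use a reduction of this kind for coarse correlated equilibria. Here all players receive the same bonus, which preserves the potential property.

**Proof of Theorem 3.** Let $\zeta=\varepsilon/(16H^2S)$. For each step $h$ and state $s$, maintain a number $p_{h,s}$, initially $0$. Whenever it is positive, it is at least $\zeta$, and we store a deterministic policy $\rho^{h,s}$ that reaches $s$ at step $h$ with probability at least $p_{h,s}$. Define the bonus

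$$e_{h,s}=\begin{cases}H,&p_{h,s}=0,\\ \varepsilon/\big(6H\sqrt{Sp_{h,s}}\big),&p_{h,s}>0.\end{cases}$$

In the second case $e_{h,s}\le1$. For a policy $\pi$, let $\overline V_{h,i}(s)$ be the expected sum of player $i$'s rewards and the bonuses, from state $s$ at step $h$ onward. Put $\overline V_{H+1,i}=0$. The algorithm runs in rounds, each with two parts.

*Building a policy.* Construct $\pi$ for $h=H,\dots,1$. If $p_{h,s}=0$, choose $\pi_h(s)$ arbitrarily. Otherwise, with $r_{h,i}$ denoting the mean reward, consider the one-step game

$$q_i(x)=r_{h,i}(s,x)+\mathbb E\big[\overline V_{h+1,i}(s')\mid s,x\big].$$

This is a potential game. To see this, let $\pi^x$ follow $\rho^{h,s}$ before step $h$, play $x$ at $(h,s)$, play fixed profiles at the other states of step $h$, and follow $\pi$ afterward. Let $d>0$ be its probability of reaching $(h,s)$, and let $b(x)$ be the expected later bonus after $x$ is played there. Up to a term independent of $x$, we have $V_i(\pi^x)=d\,(q_i(x)-b(x))$. If $\Psi$ is the potential of the Markov game, then $\Psi(\pi^x)/d+b(x)$ is a potential for $q$.

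An episode of $\pi^x$ that reaches $(h,s)$ gives an unbiased sample of $q(x)$ in $[0,2H^2]^n$. Rescale the rewards and apply Theorem 1 with $\Delta=n$, to choose $\pi_h(s)$ as a pure $e_{h,s}$-equilibrium of $q$. By a Chernoff bound, with high probability this takes

$$\tilde O\Big(\frac{nA\kappa H^4}{e_{h,s}^2\,p_{h,s}}\Big)=\tilde O\Big(\frac{nA\kappa H^6S}{\varepsilon^2}\Big) \tag{11}$$

episodes.

*Updating the cover.* Let $d_{h,s}$ be the probability that $\pi$ visits $(h,s)$. Using $\tilde O(1/\zeta)$ episodes, obtain estimates with $|\hat d_{h,s}-d_{h,s}|\le\max\{d_{h,s},\zeta\}/2$ for all pairs.

If $\hat d_{h,s}\ge4\max\{p_{h,s},\zeta\}$ for some pair, then $d_{h,s}\ge2\max\{p_{h,s},\zeta\}$. In that case replace $p_{h,s}$ by $2\max\{p_{h,s},\zeta\}$, set $\rho^{h,s}=\pi$, and start a new round. If there is no such pair, output $\pi$. At that point

$$d_{h,s}\le8\max\{p_{h,s},\zeta\}\qquad\text{for all }h,s. \tag{12}$$

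*Cost.* Each pair is updated at most $\log_2(1/\zeta)$ times. There are thus $\tilde O(HS)$ rounds, and each solves at most $HS$ one-step games. Together with (11), this gives the stated number of episodes. We divide the failure probability $\delta$ among all calls and estimates, which affects only logarithmic factors.

*Correctness.* Let $V^\dagger_{h,i}$ be the value of player $i$'s best response to the output $\pi_{-i}$. We show by backward induction that $V^\dagger_{h,i}(s)\le\overline V_{h,i}(s)$. If $p_{h,s}=0$, this holds because the bonus is $H$. Otherwise, the Bellman equation and the induction hypothesis give

$$V^\dagger_{h,i}(s)\le\max_{a\in[A]} q_i\big(a,\pi_h(s)_{-i}\big)\le q_i(\pi_h(s))+e_{h,s}=\overline V_{h,i}(s).$$

No player can therefore gain more than the expected total bonus under $\pi$. By (12) and the Cauchy–Schwarz inequality, this bonus is

$$\sum_{h,s}d_{h,s}e_{h,s}\le8\zeta H^2S+\frac{\varepsilon}{6H\sqrt S}\sum_{h,s}\sqrt{8d_{h,s}}\le\frac\varepsilon2+\frac{\sqrt8}{6}\,\varepsilon<\varepsilon .\qquad∎$$
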